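\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{definition}{\par\medskip\noindent{\it Definition. }}{\par\medskip}
\newenvironment{remark}{\par\medskip\noindent{\it Remark. }}{\par\medskip}
\newenvironment{proof}{\par\medskip\noindent{\it Proof. }}{\hfill$\square$\par\medskip}

\title{\LARGE\bf A data rate theorem for memoryless encoders with convex cells over networks with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known data rate theorems are insensitive to transmission delays, but their encoders remember the packets in flight. We study encoders which only report which of $L$ convex cells contains the state. The plant is a controllable linear system or a nonlinear feedforward system, sampling is periodic, $d$ packets are in flight, and the controller is arbitrary. Let $\rho>1$ be the largest, and $D$ the product, of the expansion factors of the unstable modes over one period, relative to the required decay. We prove that semi-global stabilization requires $L\ge\max\{D,\,1+\rho^d(\rho-1)\}$. This threshold is sharp when one mode is unstable, when $\rho^{d+1}\le D$, and, up to a factor tending to one, when $d\to\infty$. With one-bit packets and a large delay $\theta$, the minimal data rate of a linear plant with spectral abscissa $a>0$ is asymptotic to $a\ex^{a\theta}$, however many modes are unstable. For a feedforward system of dimension $n$, the delay leaves the best decay rate unchanged if and only if it is shorter than $n$ sampling periods.
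\end{abstract}

\section{Introduction}

A linear system can be stabilized through a digital channel when the data rate exceeds the rate at which its unstable modes expand volume, and not when it is lower \cite{nair.evans,tatikonda.mitter,survey}. The same threshold, computed on the linearization, governs the local stabilization of nonlinear systems \cite{nemm}. For nonlinear systems in feedforward form, any positive rate suffices semi-globally \cite{depersis05}, even with one bit per packet \cite{ling}. De Persis \cite{depersis07} proved that any positive rate still suffices under an arbitrarily large delay. For scalar linear systems, even the exact minimal number of quantization levels is unaffected by a constant delay \cite{kostina}.

These results suggest that delay costs no bandwidth. The construction in \cite{depersis07} shows what this conclusion rests on. Its encoder compares the state with a reference point, and moves that point after each transmission without waiting for the packet to arrive. To do so it runs two copies of the plant and stores a window of past data as long as the delay. A relay or an analog-to-digital converter cannot do this. Neither can a zooming quantizer \cite{brockett.liberzon} which is adjusted from the controller's side. Such devices place their thresholds in ignorance of the packets in flight. Sufficient conditions for stability under quantization and delay are given in \cite{liberzon06,depersis.mazenc}, but we know of no data rate theorem for this situation.

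Here we give such a theorem for controllable linear systems and for the feedforward systems of \cite{depersis07}. We assume periodic sampling and convex quantization cells, and place no restriction on the controller. The usual volume bound is joined by a second bound, which involves only the most unstable mode and grows exponentially with the delay. For short delays the volume bound is sharp, so the delay is free. For long delays the second bound is asymptotically sharp, constant included. Thus all the unstable modes together then cost no more, to first order, than the worst one alone. We also bound from below the memory that an encoder needs in order to avoid this cost.

The closest earlier work is in combinatorial search. Ambainis, Bloch and Schweizer \cite{abs} solved binary search on a line when each answer arrives $d$ questions late, and found the recurrence $N_k=N_{k-1}+N_{k-d-1}$; see also \cite{cicalese}. The scalar one-bit case of our theorem is essentially a translation of their result, and Lemmas \ref{l.search} and \ref{l.line} extend it. The main new issue is how several modes share one delayed channel. For short delays we use McNaughton's wrap-around rule \cite{mcnaughton}. For long delays we show that a well chosen fraction of the sampling times serves a mode almost as well as all of them. The idea of using the input to move the state across fixed thresholds is due to Delchamps \cite{delchamps}, and the rescaling of feedforward systems comes from \cite{mazenc,depersis07}. An exponential cost of delay is also known for the signal-to-noise ratio required by linear time-invariant controllers \cite{bmf}.

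Section \ref{s.prel} describes the model and Section \ref{s.main} states the results. Section \ref{s.search} reduces the design to a scheduling problem. Section \ref{s.analysis} constructs the schedules and proves the necessary conditions.

\medskip
\noindent{\bf Notation.} We write $|x|$ for the infinity norm, $\|\cdot\|$ for the induced matrix norm, and $e_i$ for the $i$th coordinate vector. For $x\in\R^n$, $X_i=(x_i,\ldots,x_n)$. The set of nonnegative integers is $\mathbb Z_+$, and $\#F$ is the cardinality of $F$. Outer Lebesgue measure on the space under consideration is denoted by $\vol$.

\section{Preliminaries}\label{s.prel}

Consider the system
\begin{equation}\label{plant}
\dot x=Ax+Bu+g(x),\qquad x\in\R^n,
\end{equation}
with $(A,B)$ controllable. We call it \emph{linear} if $g=0$. We call it \emph{feedforward} if it has the form
\begin{equation}\label{ff}
\dot x_i=x_{i+1}+h_i(X_{i+1}),\quad i=1,\ldots,n-1,\qquad \dot x_n=u,
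\end{equation}
where the $h_i$ are locally Lipschitz and, for some $M>0$,
\begin{equation}\label{quad}
|h_i(X_{i+1})|\le M|X_{i+1}|^2\qquad\text{whenever }|X_{i+1}|\le1 .
\end{equation}
In both cases solutions exist for all times.

At each time $t_k=kT$, $k\in\mathbb Z_+$, the encoder sends a symbol $y_k\in\{0,\ldots,L-1\}$, where $L\ge2$. The data rate is $(\log_2L)/T$. The symbol arrives at time $t_k+\theta$, with $\theta\ge0$. A \emph{controller} is any rule which determines $u(t)$ from $t$ and the symbols received up to time $t$, and which produces measurable, locally bounded inputs. Throughout,
\[
d=\lfloor\theta/T\rfloor,\qquad K=L-1 .
\]
The symbols delivered before $t_k$ are $y_0,\ldots,y_{k-d-1}$. They determine the input on $[0,t_k)$, and all of them are available from time $t_k-\varepsilon_0$ on, where
\[
\varepsilon_0=(d+1)T-\theta\in(0,T].
\]
The $d$ symbols $y_{k-d},\ldots,y_{k-1}$ are said to be \emph{in flight}.

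\subsection{Memoryless encoders}

A \emph{memoryless encoder with $L$ levels} is a sequence of maps $q_k:\R^n\to\{0,\ldots,L-1\}$ whose level sets are convex, possibly empty. It sends $y_k=q_k(x(t_k))$. We allow $q_k$ to depend on the delivered symbols $y_0,\ldots,y_{k-d-1}$, so that quantizers adjusted by the controller are covered.

This freedom only serves to strengthen the necessary conditions. All the encoders that we construct have the form
\begin{equation}\label{adc}
y_k=U_L(c_k^\top x(t_k)),\qquad U_L(s)=\#\{j\in\{0,\ldots,L-2\}:s\ge j\},
\end{equation}
where the vectors $c_k$ are fixed in advance. Here $U_L$ is a uniform quantizer with saturation, and $U_2$ is a relay.

\subsection{Encoders with finite memory}

An \emph{encoder with $Q$ states and $L$ levels} has a variable $\sigma_k\in\{1,\ldots,Q\}$, with $\sigma_0$ fixed, and operates as
\[
y_k=q_{k,\sigma_k}(x(t_k)),\qquad \sigma_{k+1}=\phi_k(\sigma_k,y_k).
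\]
Each $q_{k,\sigma}$ has convex level sets, and $q_{k,\sigma}$ and $\phi_k$ may depend on $y_0,\ldots,y_{k-d-1}$. The case $Q=1$ is the memoryless one. The encoder of \cite{depersis07} also has convex cells and a state driven by its own symbols, but no limit is placed on the size of that state.

\section{Main result}\label{s.main}

\begin{definition}
Let $\delta\ge0$. System (\ref{plant}) is \emph{$\delta$-stabilizable with $L$ levels} if, for every $r>0$, there are a memoryless encoder with $L$ levels, a controller and a constant $C$ such that
\begin{equation}\label{decay}
|x(t)|\le C\ex^{-\delta t}\qquad\text{for all }t\ge0\text{ and all }|x(0)|\le r .
\end{equation}
\end{definition}

\begin{remark}
As in \cite{depersis07}, the property is semi-global and Lyapunov stability is not required. For $\delta=0$ it amounts to boundedness. The necessary conditions below use (\ref{decay}) for one value of $r$ only.
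\end{remark}

Let $\mu_1,\ldots,\mu_n$ be the eigenvalues of $A$, repeated according to multiplicity and ordered by decreasing real part. Set
\[
\lambda_i=\ex^{(\re\mu_i+\delta)T},\qquad \nu=\#\{i:\lambda_i>1\},\qquad \rho=\lambda_1,\qquad D=\lambda_1\cdots\lambda_\nu .
\]
For a feedforward system with $\delta>0$ we have $\nu=n$, $\rho=\ex^{\delta T}$ and $D=\rho^n$.

\begin{theorem}\label{main}
Let system (\ref{plant}) be linear or feedforward, and let $\rho>1$.

\noindent{\rm(i)} If the system is $\delta$-stabilizable with $L$ levels, then
\begin{equation}\label{nec}
L\ge D\qquad\text{and}\qquad L-1\ge\rho^d(\rho-1).
\end{equation}
If moreover $d\ge\nu$, then $L^{\nu+1}-1\ge D^{\nu+1}$.

\noindent{\rm(ii)} The system is $\delta$-stabilizable with $L$ levels, by encoders of the form (\ref{adc}), under any one of the following conditions:
\begin{itemize}
\item[\rm(a)] $\nu=1$ and $L-1>\rho^d(\rho-1)$;
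\item[\rm(b)] $L>\max\{D,\rho^{d+1}\}$;
\item[\rm(c)] the integer $m=\big\lfloor(1-\rho^{-1})\lfloor(d+1)/\nu\rfloor\big\rfloor$ is positive and
\[
L-1\ge(9\sqrt m)^{1/m}\,\rho^d(\rho-1).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Let $L^*$ be the least sufficient number of levels. For all values of the parameters,
\[
(1-\rho^{-1})\max\{D,\rho^{d+1}\}\le L^*\le\max\{D,\rho^{d+1}\}+1 .
\]
If $\rho^{d+1}\le D$, then $D\le L^*\le\lfloor D\rfloor+1$, as in the absence of delay. If $d\to\infty$ with the other data fixed, then $m\to\infty$ and
\[
L^*=(1+o(1))\,\rho^d(\rho-1).
\]
For $\nu\ge2$ and intermediate delays we do not determine $L^*$ exactly. In that range (\ref{nec}) need not be sufficient. For example, take a feedforward system with $n=L=d=2$ and $\rho=1.4$. Both inequalities in (\ref{nec}) are strict, but $D^3>7$.
\end{remark}

In \cite{depersis07} the packet size is fixed and the sampling period is the design parameter. In those terms the theorem reads as follows.

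\begin{corollary}\label{c.rate}
Let the system be linear, with $a=\re\mu_1>0$, and fix $L$. Let $R^*(\theta)$ be the infimum of $(\log_2L)/T$ over the periods $T$ for which the system is $\delta$-stabilizable with $L$ levels for some $\delta>0$. Then
\[
R^*(\theta)=(1+o(1))\,\frac{\log_2L}{L-1}\;a\,\ex^{a\theta}\qquad\text{as }\theta\to\infty .
\]
\end{corollary}

\begin{remark}
It matters that $L$ is fixed. One can obtain $d=0$ by taking $T>\theta$, but then $L>\ex^{a\theta}$, so the exponential cost moves to the resolution of the quantizer. As an example with $T$ fixed, the plant $\dot x=ax+u$ can be stabilized exponentially through a relay if and only if $\ex^{aT}<\Lambda$, where $\Lambda>1$ solves $\Lambda^d(\Lambda-1)=1$. This threshold is $2$ for $d=0$ and the golden ratio for $d=1$.
\end{remark}

For feedforward systems the delay affects the speed of convergence.

\begin{corollary}\label{c.ff}
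Let the system be feedforward, and fix $L$ and $T$. Let $\delta^*(\theta)$ be the supremum of the $\delta$ for which it is $\delta$-stabilizable with $L$ levels. Then
\[
\frac{\ln L}{T\max\{n,d+1\}}\le\delta^*(\theta)\le\frac{\ln L}{nT},
\]
and equality holds on the right if and only if $\theta<nT$. Moreover,
\[
\delta^*(\theta)\,\ex^{\theta\delta^*(\theta)}\longrightarrow\frac{L-1}{T}\qquad\text{as }\theta\to\infty .
\]
\end{corollary}

\begin{remark}
Take $L=2$ and $T$ large. Then, under periodic sampling, feedforward systems are stabilized semi-globally at an arbitrarily small rate and for any delay, as in \cite{depersis07}, by an encoder which contains no copy of the plant. The design uses only bounds on the $h_i$, not the functions themselves.
\end{remark}

\begin{corollary}\label{c.mem}
Let the system be linear or feedforward, with $\rho>1$. If (\ref{decay}) is achieved for some $r>0$ by an encoder with $Q$ states and $L$ levels, then
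\[
Q\,(L-1)\ge\rho^d(\rho-1).
\]
\end{corollary}

For fixed $L$ and $T$, the number of bits of memory must therefore grow linearly with the delay. To handle every scalar plant with $\rho<L$ one needs $Q\ge L^d$, which is exactly the size of a register holding all the packets in flight.

\section{Reduction to a search problem}\label{s.search}

We refer to the indices $k$ as \emph{slots}. A set of slots is \emph{separated} if any two of its elements differ by at least $d+1$. For a finite set $S\subset\mathbb Z_+$, let
\[
Z(S)=\sum_{F\subset S,\ F\text{ separated}}K^{\#F},
\]
where the empty set contributes $1$. With $S$ understood, write $Z[k]=Z(S\cap[k,\infty))$. Splitting the sum according to whether $k\in F$ gives
\begin{equation}\label{rec}
Z[k]=\begin{cases}Z[k+1]+K\,Z[k+d+1],&k\in S,\\ Z[k+1],&k\notin S.\end{cases}
\end{equation}

The slots in $S$ suffice to reduce the uncertainty on one number by the factor $Z(S)$. For $K=1$, consecutive slots and exact answers, this is the search result of \cite{abs}.

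\begin{lemma}\label{l.search}
Let $z\in[0,Z(S)]$ be unknown. At each slot $k\in S$ a number $b_k$ is chosen, and the answer
\begin{equation}\label{answer}
y_k=\#\{j\in\{1,\ldots,K\}:z+\eta_k\ge b_k+jZ[k+d+1]\}
\end{equation}
is produced, where $|\eta_k|\le\eta$. There is a rule, independent of $\eta$, which computes $b_k$ from the answers $y_j$ with $j\le k-d-1$, and an estimate $\hat z$ from all the answers, such that
\[
|z-\hat z|\le\tfrac12+\eta .
\]
Whatever the answers, $b_k+Z[k+d+1]$ and $\hat z$ lie in $[0,Z(S)]$.
\end{lemma}

\begin{proof}
A list of answers defines a \emph{run}, that is, a sequence of pairs $(k,b)$ which starts at $(0,0)$ and proceeds by
\[
(k,b)\mapsto\begin{cases}
(k+1,\ b),&k\notin S,\\
(k+1,\ b+KZ[k+d+1]),&k\in S,\ y_k=K,\\
(k+d+1,\ b+y_kZ[k+d+1]),&k\in S,\ y_k<K.
\end{cases}
\]
By (\ref{rec}), the intervals $[b,b+Z[k]]$ are nested along every run.

To choose $b_k$, form a tentative run from the answers $y_j$ with $j\le k-d-1$, replacing the later answers by $K$. This run cannot jump over $k$, so it contains a pair $(k,b)$. Set $b_k=b$.

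Suppose that the true run, formed from the true answers, visits $k\in S$. Every slot $j\in S$ with $k-d\le j<k$ which it visits has $y_j=K$, since otherwise it would jump to $j+d+1>k$. Hence the true and tentative runs agree up to $k$, and the true run contains $(k,b_k)$.

It follows that
\[
b-\eta\le z\le b+Z[k]+\eta
\]
along the true run. Indeed, this holds at $(0,0)$. At each step, each endpoint of the new interval is either an old endpoint or a threshold in (\ref{answer}), and in the latter case the answer places $z+\eta_k$ on the required side of it. Once the run has passed all the elements of $S$ we have $Z[k]=1$, and we set $\hat z=b+\frac12$. The last assertion follows from the nesting of the intervals.
\end{proof}

Each mode will be searched in its own slots. A \emph{schedule of length $N$} is a family of pairwise disjoint sets $S_1,\ldots,S_n\subset\{0,\ldots,N-d-1\}$. The other slots in $\{0,\ldots,N-1\}$ are \emph{idle}. Since the last $d$ slots are idle, the numbers $Z(S_i)$ multiply when schedules are concatenated. A schedule is \emph{admissible} if
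\[
Z(S_i)>\lambda_i^N,\qquad i=1,\ldots,\nu .
\]

\begin{proposition}\label{p.local}
Let $(A,B)$ be controllable, and suppose that an admissible schedule exists. Then there are $\gamma>0$ and $C\ge1$ with the following property. For every $r>0$ there are an encoder (\ref{adc}) and a controller such that, for every locally Lipschitz $g$ satisfying $|g(x)|\le\gamma|x|$ on $|x|\le Cr$, the solutions of (\ref{plant}) with $|x(0)|\le r$ satisfy
\[
|x(t)|\le Cr\ex^{-\delta t},\qquad |u(t)|\le Cr\ex^{-\delta t},\qquad t\ge0 .
\]
\end{proposition}

\begin{proof}
A linear change of coordinates affects only the constants, so let $A$ be in real Jordan form. Then $\Sigma=\operatorname{diag}(\re\mu_1,\ldots,\re\mu_n)$ commutes with $A$, and
\[
\ex^{At}=W(t)\ex^{\Sigma t},\qquad W(t)=\ex^{(A-\Sigma)t}.
\]
The eigenvalues of $A-\Sigma$ have zero real part, so $\|W(t)\|$ grows at most polynomially.

\emph{Choice of the block.} Concatenate one idle slot, $j^2$ copies of the admissible schedule, and $j$ copies of the schedule of length $n+d$ in which mode $i$ has the single slot $i-1$. Call the result $S_1,\ldots,S_n$, let $N=O(j^2)$ be its length, and put $Z_i=Z(S_i)$.

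For $i>\nu$ we have $\lambda_i^N/Z_i\le2^{-j}$. For $i\le\nu$, admissibility gives $\lambda_i^N/Z_i\le\exp(-cj^2+O(j))$ for some $c>0$. We can therefore fix $j$ so that
\begin{equation}\label{margin}
\|W(t_N)\|\max_i\frac{\lambda_i^N}{Z_i}\le\frac12 .
\end{equation}

\emph{Encoder and controller on $[0,t_N]$.} Write
\begin{equation}\label{voc}
x(t)=\ex^{At}\big(x(0)-\xi(t)+\zeta(t)\big),
\end{equation}
where
\[
\xi(t)=-\int_0^t\ex^{-As}Bu(s)\,ds,\qquad \zeta(t)=\int_0^t\ex^{-As}g(x(s))\,ds .
\]
For $k\ge1$, the controller can give $\xi(t_k)$ any value computed from $y_0,\ldots,y_{k-d-1}$. It applies $u=0$ on $[t_{k-1},t_k-\varepsilon_0)$ and the appropriate minimum energy input on $[t_k-\varepsilon_0,t_k)$, which exists by controllability.

For each $i$ we apply Lemma \ref{l.search} to $S=S_i$ and
\[
z=\frac{Z_i}{2r}\,(x_i(0)+r)\in[0,Z_i].
\]
For $k\in S_i$, let $\Delta_k=Z(S_i\cap[k+d+1,\infty))$ and set
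\[
c_k^\top=\frac{Z_i}{2r\Delta_k}\,e_i^\top\ex^{-At_k},\qquad
\xi(t_k)=\Big(\frac{2r(b_k+\Delta_k)}{Z_i}-r\Big)e_i .
\]
In idle slots, including slot $0$, set $c_k=0$ and $\xi(t_k)=0$. The vectors $c_k$ do not depend on the data. For $k\in S_i$, (\ref{voc}) gives
\[
c_k^\top x(t_k)=\frac{z+\eta_k-b_k}{\Delta_k}-1,\qquad \eta_k=\frac{Z_i}{2r}\,\zeta_i(t_k).
\]
Thus the symbol (\ref{adc}) is exactly the answer (\ref{answer}).

All the answers are available at time $t_N-\varepsilon_0$. The controller sets $\xi_i(t_N)=2r\hat z/Z_i-r$ for each $i$, where $\hat z$ is the estimate for mode $i$. By Lemma \ref{l.search},
\begin{equation}\label{err}
|x_i(0)-\xi_i(t_N)|\le\frac r{Z_i}+\bar\zeta,\qquad \bar\zeta=\max_{0\le t\le t_N}|\zeta(t)| .
\end{equation}

\emph{Estimates.} Whatever the symbols, $|\xi(t_k)|\le r$ for all $k\le N$. Hence $|u|,|\xi|\le C_1r$ on the block, with $C_1$ independent of $r$ and $g$. Let
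\[
C_2=\max_{|t|\le t_N}\|\ex^{At}\|,\qquad C_3=C_2(C_1+3),\qquad C=C_3\ex^{\delta t_N},
\]
and choose $\gamma$ so that $4t_NC_2^2C_3\gamma\le\ex^{-\delta t_N}$.

As long as $|x|\le C_3r$, we have $|\zeta|\le t_NC_2C_3\gamma r\le r$, and then (\ref{voc}) gives $|x|\le C_2(C_1+2)r<C_3r$. So the solution exists and these bounds hold on all of $[0,t_N]$. By (\ref{margin})--(\ref{err}),
\[
|x(t_N)|\le\|W(t_N)\|\max_i\frac{\ex^{t_N\re\mu_i}\,r}{Z_i}+2C_2\bar\zeta\le r\ex^{-\delta t_N}.
\]
We repeat the construction from time $t_N$, with $r\ex^{-\delta t_N}$ in place of $r$, and so on. This gives the stated bounds.
\end{proof}

\section{Analysis}\label{s.analysis}

\subsection{Schedules}

\begin{lemma}\label{l.sched}
Each of the conditions {\rm(a)}, {\rm(b)}, {\rm(c)} of Theorem \ref{main} implies that an admissible schedule exists.
\end{lemma}

\begin{proof}
We take $S_i=\emptyset$ for $i>\nu$. Throughout, $J$ is a large integer.

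(a) Let $\Lambda>1$ solve $\Lambda^d(\Lambda-1)=K$, so that $\Lambda>\rho$. Take $S_1=\{0,\ldots,J-1\}$ and $N=J+d$. The inequality $Z[k]\ge\Lambda^{J-k}$ is clear for $k\ge J$, and follows for smaller $k$ by backward induction from (\ref{rec}). Hence $Z(S_1)\ge\Lambda^J>\rho^N$ for large $J$.

(b) Choose $\eta>0$ so that the numbers $\alpha_i=(1+\eta)(d+1)\log_L\lambda_i$, $i\le\nu$, satisfy $\alpha_i<1$ and $\sum_i\alpha_i<d+1$. For large $J$, the integers $m_i=\lceil\alpha_iJ\rceil$ satisfy $m_i\le J-1$ and $\sum_im_i\le(d+1)J$.

Arrange the first $(d+1)J$ slots in an array, with slot $c(d+1)+\ell$ in row $\ell\in\{0,\ldots,d\}$ and column $c\in\{0,\ldots,J-1\}$. Read the array row by row. Give the first $m_1$ entries to $S_1$, the next $m_2$ to $S_2$, and so on.

Each $S_i$ is separated. This is clear if it lies in one row. Otherwise it consists of the columns $c,\ldots,J-1$ of one row and the columns $0,\ldots,c'$ of the next. Since $m_i\le J-1$ we have $c-c'\ge2$, so the two parts are at least $2(d+1)-1\ge d+1$ slots apart. Therefore
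\[
Z(S_i)=(1+K)^{m_i}\ge\lambda_i^{(1+\eta)(d+1)J}.
\]
For large $J$ this exceeds $\lambda_i^N$, with $N=(d+1)J+d$.

(c) Put
\[
w=\lfloor(d+1)/\nu\rfloor,\qquad p=1-\rho^{-1},\qquad E=w-1-m,\qquad P=m(d+1)+E .
\]
Since $m=\lfloor pw\rfloor<w$, we have $E\ge0$. The schedule consists of $J$ periods of $P$ slots, followed by $d$ idle slots. In each period, mode $i\le\nu$ receives the slots at the positions
\begin{equation}\label{slots}
j(d+1)+(i-1)w+s,\qquad 0\le j<m,\quad 0\le s\le E .
\end{equation}
Because $E<w$ and $\nu w\le d+1$, all these positions are distinct and smaller than $P$.

Any sequence $0\le s_0\le\cdots\le s_{m-1}\le E$ defines a separated set of $m$ slots, by taking $s=s_j$ in (\ref{slots}). There are $\binom{E+m}{m}=\binom{w-1}{m}$ such sequences. They can be chosen independently in each period, since the last slot of mode $i$ in one period and its first slot in the next differ by $d+1$. Hence
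\[
Z(S_i)\ge\Big[K^m\binom{w-1}{m}\Big]^J .
\]
As $N=JP+d$ and $\lambda_i\le\rho$, it suffices to show that $K^m\binom{w-1}{m}>\rho^P$. Now
\[
\rho^{-P}K^m\binom{w-1}{m}=\Big(\frac{K}{\rho^d(\rho-1)}\Big)^m\beta,\qquad
\beta=\binom{w-1}{m}p^m(1-p)^{w-1-m}.
\]
The integer $m=\lfloor pw\rfloor$ is a most likely value of the binomial distribution with parameters $w-1$ and $p$, and the variance of this distribution is less than $m+1$. By Chebyshev's inequality, at least $3/4$ of the mass lies within $2\sqrt{m+1}$ of the mean. That interval contains at most $4\sqrt{m+1}+1$ integers, so
\[
\beta\ge\frac{3}{16\sqrt{m+1}+4}>\frac1{9\sqrt m}.
\]
Condition (c) now gives the required inequality.
\end{proof}

\begin{remark}
By Proposition \ref{p.local}, conditions (a)--(c) are also sufficient \emph{locally} for any system (\ref{plant}) with $g$ locally Lipschitz and $g(x)=o(|x|)$. We do not claim part (i) of the theorem in that generality.
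\end{remark}

\subsection{Feedforward systems}

To use Proposition \ref{p.local} for system (\ref{ff}), we must first bring the state close to the origin.

\begin{lemma}\label{l.capture}
For system (\ref{ff}) and any $T$, $\theta$, $L$ and $r$, there are an encoder (\ref{adc}) and a controller such that $x(t)\to0$ uniformly for $|x(0)|\le r$.
\end{lemma}

\begin{proof}
Fix $\delta_0>0$ with $\ex^{n\delta_0}<2$. Consider a chain of at most $n$ integrators, with sampling period $1$, delay $1/2$, two levels and decay rate $\delta_0$. It satisfies condition (b), so Lemma \ref{l.sched} and Proposition \ref{p.local} apply. Let $\gamma$ and $C$ be constants valid for all these chains. We prove the following statement for $i=n,n-1,\ldots,1$.

\medskip
\noindent{\it Inductive hypothesis.} There are an encoder (\ref{adc}), a controller and constants $C_i,\delta_i>0$ such that $|X_i(t)|\le C_i\ex^{-\delta_it}$ whenever $|x(0)|\le r$.
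\medskip

If $i=n$, start with $u=0$ and $c_k=0$. If $i<n$, start with the scheme obtained for $i+1$. By (\ref{quad}) and the continuity of $h_i$, the derivative $\dot x_i$ then decays exponentially, uniformly in $x(0)$. In both cases there is $\bar x>0$ such that $|x_i(t)|\le\bar x$ for all $t\ge0$ and $|x(0)|\le r$.

Choose an integer multiple $\kappa$ of $T$ with
\[
\kappa\ge\max\{1,\ 2\theta,\ C\bar x,\ MC\bar x/\gamma\}.
\]
Then choose a sampling time $t_*$, independent of $x(0)$, at which $|x_j(t_*)|\le\bar x\kappa^{i-j}$ for $j=i,\ldots,n$. Introduce the variables
\[
z_j(s)=\frac{\kappa^{j-i}}{\bar x}\,x_j(t_*+\kappa s),\qquad v(s)=\frac{\kappa^{n-i+1}}{\bar x}\,u(t_*+\kappa s).
\]
The vector $z=(z_i,\ldots,z_n)$ satisfies $|z(0)|\le1$ and
\[
\frac{dz_j}{ds}=z_{j+1}+\frac{\kappa^{j-i+1}}{\bar x}\,h_j(X_{j+1})\quad(i\le j<n),\qquad \frac{dz_n}{ds}=v .
\]
If $|z|\le C$, then $|X_{j+1}|\le\bar x\kappa^{i-j-1}|z|\le1$. By (\ref{quad}), the nonlinear terms are then bounded by $M\bar x\kappa^{-1}|z|^2\le\gamma|z|$.

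From time $t_*$ on, we apply to $z$ the scheme of Proposition \ref{p.local} with radius $1$, and ignore all the other symbols. The given channel can carry this scheme: the times $t_*+\kappa k$ are sampling times, the delay in the new time scale is at most $1/2$, and $U_2=\min\{U_L,1\}$. We obtain $|z(s)|\le C\ex^{-\delta_0s}$, which proves the statement for $i$. The case $i=1$ is the lemma.
\end{proof}

\subsection{Necessary conditions}

In this subsection the system is linear or feedforward, $\rho>1$, and (\ref{decay}) holds for some $r>0$. We first count the messages generated along a line of initial states.

\begin{lemma}\label{l.line}
If the encoder has $Q$ states and $L$ levels, then $QK\ge\rho^d(\rho-1)$.
\end{lemma}

\begin{proof}
Let $x(t;x_0,u)$ denote the solution with initial state $x_0$ and input $u$. There are a real vector $v$ with $|v|=1$ and a constant $c>0$ such that, for every $u$, $s\in\R$ and $t\ge0$,
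\begin{equation}\label{line}
x(t;sv,u)=x(t;0,u)+s\,\ex^{At}v,\qquad |\ex^{At}v|\ge c\,\ex^{t\re\mu_1}.
\end{equation}
In the linear case, take $v$ in the real span of the real and imaginary parts of an eigenvector for $\mu_1$. In the feedforward case take $v=e_1$, since $x_1$ does not appear on the right-hand side of (\ref{ff}).

Consider the initial states $sv$ with $s\in[-r,r]$. Let $\mathcal P_k$ be the partition of $[-r,r]$ according to the word $y_0\cdots y_{k-1}$, and let $N_k$ be the number of its members. For $k\le0$ the partition is trivial. We claim that the members of $\mathcal P_k$ are intervals, possibly reduced to points, and that
\begin{equation}\label{count}
N_{k+1}\le N_k+QK\,N_{k-d},\qquad k\ge0 .
\end{equation}

Call a \emph{cut} a splitting of an interval into nonempty left and right parts. A partition into $j$ intervals is described by $j-1$ cuts. Assume that the partitions up to $\mathcal P_k$ consist of intervals, and let $I$ be a member of $\mathcal P_{k-d}$. On $I$, the input on $[0,t_k)$ and the maps $q_{k,\sigma}$ do not depend on $s$. By (\ref{line}), $x(t_k)$ is an affine function of $s\in I$. By convexity, each of the $Q$ maps $q_{k,\sigma}$ divides $I$ into at most $L$ intervals. Together these maps define at most $QK$ cuts of $I$.

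On each member of $\mathcal P_k$ the state $\sigma_k$ is constant. Thus, inside $I$, the partition $\mathcal P_{k+1}$ is obtained from $\mathcal P_k$ by adding some of these cuts. Summing over $I$ proves the claim.

Let $\Lambda>1$ solve $\Lambda^d(\Lambda-1)=QK$. Induction on (\ref{count}) gives $N_k\le\Lambda^{k+d}$ for $k\ge-d$. On the other hand, all the points in a member of $\mathcal P_k$ receive the same input on $[0,t_k)$. By (\ref{decay}) and (\ref{line}), that member has length at most $(2C/c)\rho^{-k}$. Hence $N_k\ge(cr/C)\rho^k$ for all $k\ge0$, and so $\rho\le\Lambda$.
\end{proof}

The next lemma says that $\nu+1$ convex partitions of a $\nu$-dimensional space cannot be independent. It is proved in the Appendix.

\begin{lemma}\label{l.geo}
Let $V$ be a real normed space of dimension $\nu\ge1$, and let $f_0,\ldots,f_\nu:V\to\{0,\ldots,L-1\}$ have convex level sets. There are a word $\omega_0\cdots\omega_\nu$ and affine hyperplanes $H_0,\ldots,H_\nu$ with the following property. For every $\eta\ge0$, if $f_j(z_j)=\omega_j$ and $|z_j-z|\le\eta$ for all $j$, then $z$ is within distance $\eta$ of $H_0\cup\cdots\cup H_\nu$.
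\end{lemma}

\begin{lemma}\label{l.vol}
If the encoder is memoryless with $L$ levels, then $L\ge D$. If moreover $d\ge\nu$, then $L^{\nu+1}-1\ge D^{\nu+1}$.
\end{lemma}

\begin{proof}
Let $V$ be the real $\nu$-dimensional invariant subspace of $A$ associated with $\mu_1,\ldots,\mu_\nu$. In the feedforward case $V=\R^n$. Let $\Omega_0=\{x_0\in V:|x_0|\le r\}$. A \emph{cell of order $k$} is the set of all $x_0\in\Omega_0$ which produce a given word $y_0\cdots y_{k-1}$. The constants $C',C'',C'''$ below depend neither on $k$ nor on the cell.

On a nonempty cell $\Omega$ of order $k$, the input $u$ on $[0,t_{k+d})$ and the maps $q_k,\ldots,q_{k+d}$ are fixed. Define $\Phi:V\to V$ by $\Phi(x_0)=\ex^{At_k}x_0$ in the linear case, and by $\Phi(x_0)=x(t_k;x_0,u)$ in the feedforward case. In the latter case $\Phi$ adds to each coordinate a continuous function of the later coordinates, so it preserves volume. In both cases $\Phi$ multiplies volumes by $D^k\ex^{-\nu\delta t_k}$. By (\ref{decay}), $\Phi(\Omega)$ has diameter at most $2C\ex^{-\delta t_k}$. Therefore
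\begin{equation}\label{cell}
\vol\Omega\le C'D^{-k}.
\end{equation}
At most $L^k$ cells of order $k$ cover $\Omega_0$, and so $L\ge D$.

Now let $d\ge\nu$, and suppose that $D^{\nu+1}>L^{\nu+1}-1$. In the feedforward case this implies $\rho^{n(n+1)}>L^n$, that is,
\begin{equation}\label{gap}
\rho^{n+1}>L .
\end{equation}
For $x_0\in\Omega$ and $j=0,\ldots,\nu$, variation of constants gives
\[
x(t_{k+j})=\ex^{AjT}\big(\Phi(x_0)+\zeta_j(x_0)\big)+v_j,
\]
where $v_j$ is the same for all $x_0\in\Omega$. In the linear case $\zeta_j=0$. In the feedforward case, (\ref{quad}), (\ref{decay}) and the continuity of the $h_i$ give $|\zeta_j|\le C''\rho^{-2k}$.

Apply Lemma \ref{l.geo} to the maps $f_j(z)=q_{k+j}(\ex^{AjT}z+v_j)$ on $V$. Call $x_0\in\Omega$ \emph{exceptional at order $k$} if $y_k\cdots y_{k+\nu}$ is the word given by the lemma.

In the linear case the exceptional points lie in finitely many hyperplanes, and have volume zero. In the feedforward case their images under $\Phi$ lie within $C''\rho^{-2k}$ of $n+1$ hyperplanes, and in a set of diameter at most $2C\rho^{-k}$. Their volume is therefore at most $C'''\rho^{-(n+1)k}$ per cell, and at most $C'''L^k\rho^{-(n+1)k}$ in total. By (\ref{gap}) this is summable in $k$.

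In both cases there is thus $k_0$ such that the set $G$ of points of $\Omega_0$ which are not exceptional at any order $k\ge k_0$ has $\vol G>0$. The points of $G$ in a cell of order $k\ge k_0$ produce at most $L^{\nu+1}-1$ different words $y_k\cdots y_{k+\nu}$. Hence $G$ is covered by at most $L^{k_0}(L^{\nu+1}-1)^j$ cells of order $k_0+j(\nu+1)$. By (\ref{cell}),
\[
\vol G\le C'\Big(\frac LD\Big)^{k_0}\Big(\frac{L^{\nu+1}-1}{D^{\nu+1}}\Big)^j\longrightarrow0\qquad\text{as }j\to\infty,
\]
which is a contradiction.
\end{proof}

\subsection{Proofs of the main statements}

\noindent{\it Proof of Theorem \ref{main}.}
Part (i) follows from Lemma \ref{l.line} with $Q=1$ and from Lemma \ref{l.vol}.

For part (ii), Lemma \ref{l.sched} provides an admissible schedule. If the system is linear, Proposition \ref{p.local} applies for every $r$. If it is feedforward, let $\gamma$ and $C$ be the constants of that proposition, and choose $r_0>0$ with $Cr_0\le\min\{1,\gamma/M\}$. By (\ref{quad}), the proposition applies with radius $r_0$. Given $r$, run the scheme of Lemma \ref{l.capture} up to a sampling time, fixed in advance, at which $|x|\le r_0$ for all $|x(0)|\le r$. Then switch to the scheme of Proposition \ref{p.local}, ignoring the symbols sent earlier. The state is uniformly bounded up to the switch, so (\ref{decay}) holds. \hfill$\square$

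\medskip
\noindent{\it Proof of Corollaries \ref{c.rate}--\ref{c.mem}.}
Corollary \ref{c.mem} is Lemma \ref{l.line}. For the other two, let $\alpha=\re\mu_1+\delta>0$, so that $\rho=\ex^{\alpha T}$. Since $dT\le\theta<(d+1)T$,
\begin{equation}\label{sandwich}
\ex^{\alpha\theta}(1-\ex^{-\alpha T})\le\rho^d(\rho-1)\le\ex^{\alpha\theta}(\ex^{\alpha T}-1).
\end{equation}
Also $m\ge(1-\ex^{-\alpha T})\big(\theta/(nT)-1\big)-1$. Fix $\eta\in(0,1)$, and suppose that the parameters vary with $\theta$ in such a way that
\begin{equation}\label{regime}
\alpha T\to0,\qquad \alpha T\ex^{\alpha\theta}\to(1-\eta)K\qquad\text{as }\theta\to\infty .
\end{equation}
Then $\alpha\theta\to\infty$, $m\to\infty$ and $\rho^d(\rho-1)\to(1-\eta)K$. Hence condition (c) holds for all large $\theta$.

Consider Corollary \ref{c.rate}. A $\delta$-stabilizable system is $0$-stabilizable, so (\ref{nec}) and (\ref{sandwich}) give $1-\ex^{-aT}\le K\ex^{-a\theta}$. This means $T\le(1+o(1))K\ex^{-a\theta}/a$. Conversely, $T=(1-\eta)K\ex^{-a\theta}/a$ and $\delta=\theta^{-2}$ satisfy (\ref{regime}). Since $\eta$ is arbitrary, the formula for $R^*$ follows.

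In Corollary \ref{c.ff}, the two bounds come from condition (b) and from $L\ge D$. They coincide if $\theta<nT$, since then $d+1\le n$. If $\theta\ge nT$, then $d\ge n$, and part (i) of the theorem gives
\[
\delta^*(\theta)\le\frac{\ln(L^{n+1}-1)}{n(n+1)T}<\frac{\ln L}{nT}.
\]
Finally, (\ref{nec}) and (\ref{sandwich}) give $\ex^{\theta\delta^*}(1-\ex^{-T\delta^*})\le K$. Hence $\delta^*\to0$ and $\limsup\delta^*\ex^{\theta\delta^*}\le K/T$ as $\theta\to\infty$. Conversely, the solution $\delta$ of $\delta T\ex^{\delta\theta}=(1-\eta)K$ satisfies (\ref{regime}). Thus $\liminf\delta^*\ex^{\theta\delta^*}\ge(1-\eta)K/T$ for every $\eta$. \hfill$\square$

\section{Conclusion}

For encoders with convex cells, the insensitivity of the minimal data rate to long delays is paid for with memory. Without memory, the classical threshold $D$ remains valid as long as $\rho^{d+1}\le D$. For long delays it is replaced by $\rho^d(\rho-1)$, whatever the dimension. Feedforward systems remain stabilizable at every positive rate and for every delay, and they begin to converge more slowly exactly when the delay reaches $n$ sampling periods. Two questions are left open: the exact number of levels for several unstable modes and intermediate delays, and the extension of the necessary conditions to nonlinear systems without the property (\ref{line}).

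\begin{center}
APPENDIX

\medskip
Proof of Lemma \ref{l.geo}
\end{center}

If some $f_j$ omits the value $0$ or the value $1$, take $\omega_j$ to be that value. The property is then vacuous.

Otherwise, for each $j$, the sets $f_j^{-1}(0)$ and $f_j^{-1}(1)$ are nonempty, disjoint and convex. Hence there is a nonconstant affine function $\varphi_j$ with $\varphi_j\le0$ on the first and $\varphi_j\ge0$ on the second. Let $H_j=\{\varphi_j=0\}$.

The linear parts of the $\nu+1$ functions $\varphi_j$ are linearly dependent. So there are coefficients $\alpha_j$, not all zero, such that $\sum_j\alpha_j\varphi_j$ is constant. Changing all their signs if necessary, we may assume that this constant is at most $0$. Set $\omega_j=1$ if $\alpha_j>0$, and $\omega_j=0$ otherwise.

Let $f_j(z_j)=\omega_j$ and $|z_j-z|\le\eta$ for all $j$, and suppose that $z$ is at distance greater than $\eta$ from every $H_j$. Then $\varphi_j(z)$ and $\varphi_j(z_j)$ are nonzero and have the same sign. Consequently $\alpha_j\varphi_j(z)>0$ whenever $\alpha_j\ne0$. This gives $\sum_j\alpha_j\varphi_j(z)>0$, a contradiction. \hfill$\square$

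\end{document}
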